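\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lie}{\mathcal{L}_{\T,\C}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Distributed Sum-of-Squares Test for Local
Stability of 1D Polynomial PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richardson, Jagt, Peet and Papachristodoulou recently gave a distributed
sum-of-squares (SOS) program for 1D polynomial Partial Differential Equations
(PDEs) with full-rank linear boundary conditions. Its feasibility implies an
exponential $L_2$ bound on classical (Sobolev-differentiable) solutions
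starting in a closed ball. Their proof first traps solutions in a sublevel set
of a Lyapunov functional and then estimates the decay inside that set. In this
paper, we prove the same theorem, with the same constants, without a trapping
argument. An SOS multiplier already present in the program defines an
integrating factor, and the bound follows from one scalar linear differential
inequality. The two supporting identities are derived from Taylor's formula
and Fubini's theorem.
\end{abstract}

\section{Introduction}
In this paper, we give a short proof of the local stability test for
polynomial PDEs due to Richardson, Jagt, Peet and Papachristodoulou
\cite[Thm.~1]{RJPP}. A local Lyapunov argument has to break a circle: the
Lyapunov Functional (LF) decreases because the solution stays in some region,
and the solution stays there because the LF decreases. For example, take the
following equation on $[0,1]$ with Dirichlet Boundary Conditions (BCs):
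\begin{equation*}
  u_t=u_{ss}+u^2,\qquad u(t,0)=u(t,1)=0.
\end{equation*}
Let $V=\|u\|^2$ be the squared $L_2$ norm. Since $\sup_s|u|\le\|u_s\|$,
integration by parts gives
\begin{equation}\label{eq:intro}
  \dot V\le 2\|u_s\|^2(\|u\|-1)\le\|u_s\|^2\,(V-1).
\end{equation}
It is customary to retain only that $\dot V\le0$ on the unit ball, and then to
argue that solutions cannot leave the ball.

Suppose instead that the right-hand side of \eqref{eq:intro} is kept. Along a
solution, it is a continuous function of time multiplied by $V-1$. Thus
\eqref{eq:intro} is a linear differential inequality for $V-1$, valid both
inside and outside the ball. Integrating it shows that $V\le1$ persists, and
no circle arises.

The test in \cite{RJPP} builds on the Partial Integral Equation (PIE)
representation of linear PDEs \cite{Peet,SDWP} and its extension to quadratic
PDEs \cite{JSP}. Its proof, which is the only one we know of, takes the
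customary route. It discards the SOS multipliers, places a sublevel set of the
LF between two balls, asserts that solutions remain in this set, and then
applies Gr\"onwall's inequality. Related results for ordinary differential
equations (ODEs) likewise assume an invariant set \cite[Thm.~15]{JP1}, or use
a sublevel set lying in the interior of the certified region
\cite[Cor.~10]{JP2}. In \cite{RJPP}, the sublevel set may touch the boundary
of that region, and invariance then needs a further argument
(Section~\ref{sec:example}).

The alternative route also rests on a known idea. That $\dot w\le kw$
preserves $w\le0$ is a form of Gr\"onwall's inequality \cite{Gronwall}. In
safety verification of ODEs, it underlies exponential barrier certificates,
where $k$ is constant \cite{Kong}, and the Darboux inequalities of Platzer and
Tan, where $k$ depends on the state \cite{PT}. The latter are the closest
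precedent for the argument given here.

\textbf{Contribution}: We observe that the SOS program of \cite{RJPP} already
implies such an inequality for $w=e^{2\lambda t}V-V_0$, where $\lambda$ is the
decay rate and $V_0$ is the initial value of the LF. The coefficient $k$ is a
multiple of one of the SOS multipliers. A single integration then proves
\cite[Thm.~1]{RJPP} for classical solutions (Def.~\ref{def:sol}) of 1D
polynomial PDEs with full-rank linear BCs. All orders and degrees are covered,
as are $\lambda=0$ and initial states on the boundary of the ball. No sublevel
set, invariance argument or lemma of \cite{RJPP} is used.
Sections~\ref{sec:pie} and~\ref{sec:sos} mainly recall the definitions needed
to state the theorem.

\section{Notation}
Let $\Omega:=[a,b]$ with $a<b$. The spaces $L_2$, $L_\infty$ and the Sobolev
space $H_2^n$, $n\ge1$, are taken over $\Omega$, and $\|\cdot\|$ is the $L_2$
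norm. For $u\in H_2^n$, write
$\D u:=[u\ \ \partial_su\ \cdots\ \partial_s^{n-1}u]^\top$. Rows and columns
are indexed from $0$, and $G_{0,:}$ is the top row of a matrix $G$.

\section{From Polynomial PDEs to PIEs}\label{sec:pie}
Given $c_i\in L_\infty$, integers $\alpha_{ij}\ge0$ and
$B_1,B_2\in\Real^{n\times n}$, consider the PDE
\begin{equation}\label{eq:pde}
  u_t=f(u):=\sum_{i=1}^m c_i\prod_{j=0}^n(\partial_s^ju)^{\alpha_{ij}}
\end{equation}
on the state space
\begin{equation*}
  X_B:=\{u\in H_2^n:\ B_1\D u(a)+B_2\D u(b)=0\}.
\end{equation*}
For $0\le i\le j\le n-1$, set
\begin{equation*}
  G_{ij}(s):=\frac{(s-a)^{j-i}}{(j-i)!},\qquad
  h_i(s):=\frac{s^{n-1-i}}{(n-1-i)!}.
\end{equation*}
These are the entries of an upper triangular matrix $G(s)$ and a column vector
$h(s)$. As in \cite{RJPP}, the BCs are assumed to have \emph{full rank},
meaning that $B_1+B_2G(b)$ is invertible. Define
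\begin{align*}
  F(\theta)&:=(B_1+B_2G(b))^{-1}B_2h(b-\theta),\\
  T_2(s,\theta)&:=-G_{0,:}(s)F(\theta),\\
  T_1(s,\theta)&:=h_0(s-\theta)+T_2(s,\theta).
\end{align*}
Let $T:=T_1$ for $\theta\le s$ and $T:=T_2$ for $\theta>s$, and put
\begin{equation*}
  (\T x)(s):=\int_\Omega T(s,\theta)x(\theta)\,d\theta,\qquad x\in L_2.
\end{equation*}
Thus $\T x$ is the $n$-fold integral of $x$ plus a polynomial of degree less
than $n$. In particular, $\T:L_2\to H_2^n$ is bounded and $\partial_s^n\T=I$.

In \cite[Eqs.~(13)--(14)]{RJPP}, the right-hand side of the associated PIE
$\{\T,\C\}$ is written using tensor products of the operators
$\R_j:=\partial_s^j\T$. By definition, these act by pointwise multiplication
of the functions $\R_jv$. Written out, the PIE is
\begin{equation}\label{eq:pie}
  \T v_t=\sum_{i=1}^m c_i\prod_{j=0}^n(\R_jv)^{\alpha_{ij}}=f(\T v).
\end{equation}

\begin{definition}[Classical solutions]\label{def:sol}
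A classical solution of the PDE is a map $u:[0,\infty)\to X_B$ that is
differentiable in the $H_2^n$ norm and satisfies \eqref{eq:pde}. A classical
solution of the PIE is a differentiable map $v:[0,\infty)\to L_2$ that
satisfies \eqref{eq:pie}.
\end{definition}

In \cite{RJPP}, Fr\'echet differentiability is required without naming a norm.
We have used the norm of each state space. This excludes no solution treated
there: that proof takes $v=\partial_s^nu$ to be a classical solution of the
PIE, which makes $u=\T v$ differentiable in $H_2^n$.

Only the passage from the PDE to the PIE is needed. The inversion formula
below is known \cite{Peet,SDWP}, and we include its standard proof.

\begin{lemma}\label{lem:pie}
Every $u\in X_B$ satisfies $u=\T\partial_s^nu$. If $u$ is a classical solution
of the PDE, then $v:=\partial_s^nu$ is a classical solution of the PIE.
\end{lemma}

\begin{proof}
With $v=\partial_s^nu$, Taylor's formula reads
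\begin{equation*}
  \D u(s)=G(s)\D u(a)+\int_a^s h(s-\theta)v(\theta)\,d\theta.
\end{equation*}
Inserting its value at $s=b$ into the BCs gives
$\D u(a)=-\int_\Omega F(\theta)v(\theta)\,d\theta$, so its top row becomes
$u=\T v$. Since $\partial_s^n$ and $\T$ are bounded, along a classical
solution $v$ is differentiable and $\T v_t=u_t=f(\T v)$.
\end{proof}

\section{Distributed SOS Polynomials}\label{sec:sos}
The stability test involves one quadratic functional and a family of cones. We
write out their definitions from \cite[Defs.~7 and~9]{RJPP}.

\begin{definition}\label{def:E}
For $x\in L_2$, the functional
$E(x):=\textnormal{vec}(\T\otimes\T)x^{\otimes2}$ is
\begin{equation*}
  E(x)=\int_{\Omega^2}K(\theta,\eta)x(\theta)x(\eta)\,d\theta\,d\eta,
\end{equation*}
where $K$ is symmetric and, for $\theta\le\eta$,
\begin{align*}
  K(\theta,\eta):={}&\int_a^\theta T_2(s,\theta)T_2(s,\eta)\,ds\\
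  &+\int_\theta^\eta T_1(s,\theta)T_2(s,\eta)\,ds\\
  &+\int_\eta^b T_1(s,\theta)T_1(s,\eta)\,ds.
\end{align*}
\end{definition}

\begin{definition}\label{def:sos}
Let $\U_{\bar d}(s,\theta)$ be the vector of monomials of degree at most
$\bar d$, and set
\begin{equation*}
  (\hat\U x)(s):=\begin{bmatrix}
    \int_a^s\U_{\bar d}(s,\theta)x(\theta)\,d\theta\\[2pt]
    \int_s^b\U_{\bar d}(s,\theta)x(\theta)\,d\theta
  \end{bmatrix}.
\end{equation*}
Let $z_x(s)$ stack the Kronecker powers of $(\hat\U x)(s)$ up to order $d$. A
functional $q:L_2\to\Real$ belongs to $\Sigma_{2d}$ if, for some $\bar d$ and
some symmetric matrix $\bar Q\succeq0$,
\begin{equation*}
  q(x)=\int_\Omega z_x(s)^\top\bar Q\,z_x(s)\,ds\qquad\forall x\in L_2.
\end{equation*}
\end{definition}

The next lemma contains all that we use about these objects.

\begin{lemma}\label{lem:sos}
We have $E(x)=\|\T x\|^2$ for all $x\in L_2$. Every $q\in\Sigma_{2d}$ is
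nonnegative and continuous on $L_2$.
\end{lemma}

\begin{proof}
The three integrals defining $K$ add up to
$\int_\Omega T(s,\theta)T(s,\eta)\,ds$. As $T$ is bounded, Fubini's theorem
gives $E(x)=\|\T x\|^2$. Nonnegativity of $q$ follows from $\bar Q\succeq0$.
Continuity holds because $\hat\U$ is bounded from $L_2$ to $L_\infty$, where
multiplication and integration are continuous.
\end{proof}

\section{Local Stability From a Single Differential Inequality}
We now state and prove the theorem of \cite{RJPP}. Following
\cite[Def.~11]{RJPP}, the Lie derivative $\Lie V$ is a functional on $L_2$
such that
\begin{equation}\label{eq:lie}
  \frac{d}{dt}V(v(t))=\Lie V(v(t))
\end{equation}
along every classical solution $v$ of the PIE.

\begin{theorem}[{\cite[Thm.~1]{RJPP}}]\label{thm:main}
Consider the PDE \eqref{eq:pde} with full-rank BCs and its PIE $\{\T,\C\}$.
Let $r,\epsilon,C>0$, $\lambda\ge0$ and $d,d_1',d_2'\in\N$. Put $g_r:=r^2-E$
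and $\hat d_i:=\max\{d,d_i'+1\}$. Suppose that $V\in\Sigma_{2d}$,
$p_1\in\Sigma_{2d_1'}$ and $p_2\in\Sigma_{2d_2'}$ satisfy
\begin{align*}
  V-\epsilon^2E&\in\Sigma_{2d},\\
  C^2E-V-p_1g_r&\in\Sigma_{2\hat d_1},\\
  -\Lie V-2\lambda V-p_2g_r&\in\Sigma_{2\hat d_2}.
\end{align*}
Then, with $M:=C/\epsilon$, every classical solution $u$ of the PDE whose
initial state $u_0$ has $\|u_0\|\le r/M$ obeys
\begin{equation*}
  \|u(t)\|\le Me^{-\lambda t}\|u_0\|\qquad\forall t\ge0.
\end{equation*}
\end{theorem}

\begin{proof}
By Lem.~\ref{lem:sos}, for all $x\in L_2$,
\begin{align}
  \epsilon^2\|\T x\|^2&\le V(x),\label{eq:low}\\
  V(x)&\le C^2\|\T x\|^2\quad\text{if }\|\T x\|\le r,\label{eq:up}\\
  (\Lie V+2\lambda V)(x)&\le p_2(x)\big(\|\T x\|^2-r^2\big).\label{eq:der}
\end{align}
Since $\T\ne0$, some $x$ has $\|\T x\|=r$, so \eqref{eq:low} and \eqref{eq:up}
give $M\ge1$. By Lem.~\ref{lem:pie}, $v:=\partial_s^nu$ solves the PIE and
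$\T v=u$. As $\|u_0\|\le r/M\le r$, \eqref{eq:up} yields
\begin{equation}\label{eq:init}
  V_0:=V(v(0))\le C^2\|u_0\|^2\le\epsilon^2r^2.
\end{equation}
Define
\begin{equation*}
  w(t):=e^{2\lambda t}V(v(t))-V_0,\qquad k(t):=p_2(v(t))/\epsilon^2.
\end{equation*}
The function $k$ is continuous and nonnegative by Lem.~\ref{lem:sos}. For all
$t\ge0$,
\begin{equation}\label{eq:key}
  \dot w\le k\,\big(e^{2\lambda t}\epsilon^2\|u\|^2
  -e^{2\lambda t}\epsilon^2r^2\big)\le k\,w.
\end{equation}
The first inequality follows from \eqref{eq:lie} and \eqref{eq:der}. The
second follows from \eqref{eq:low} and
$V_0\le\epsilon^2r^2\le e^{2\lambda t}\epsilon^2r^2$. Hence
$w(t)\exp(-\int_0^tk)$ is nonincreasing. It vanishes at $t=0$, so $w\le0$, and
\begin{equation*}
  \epsilon^2\|u(t)\|^2\le V(v(t))\le e^{-2\lambda t}V_0
  \le C^2e^{-2\lambda t}\|u_0\|^2.\qedhere
\end{equation*}
\end{proof}

Both this proof and the one in \cite{RJPP} integrate one linear differential
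inequality. There, the inequality is $\dot V\le-2\lambda V$, which becomes
available only once the solution has been confined to the ball. Inequality
\eqref{eq:key} holds wherever $u(t)$ may be, so the confinement step
disappears. Existence and uniqueness of solutions are neither used nor
asserted, and the argument is unchanged for a solution defined only on an
interval $[0,\tau)$.

The supporting material is also shorter. In \cite{RJPP}, the identity
$E(x)=\|\T x\|^2$ is obtained from a general vectorization formula, which
rests on an induction over the orderings of the integration variables
\cite[Lems.~2 and~4]{RJPP}. Here it takes one use of Fubini's theorem. The
general formula, together with \cite[Lems.~3 and~6--8]{RJPP}, serves to turn
the SOS constraints into a semidefinite program. That conversion is not part
of the theorem, and we do not reprove it.

\section{Example: The Role of the Multiplier}\label{sec:example}
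In this section, we show that information is lost when $p_2$ is discarded.
Consider the scalar ODE
\begin{equation*}
  \dot x=2\sqrt{\max\{x-1,0\}},
\end{equation*}
with $V(x)=x^2$, $\epsilon=C=r=1$ and $\lambda=0$. The bounds
$\epsilon^2x^2\le V\le C^2x^2$ hold everywhere, and $\dot V=0$ on the closed
ball $|x|\le1$. Nevertheless, the solution $x(t)=1+t^2$ starts in the ball and
leaves it immediately. Thus these three inequalities alone do not imply
invariance; see \cite[Ex.~4]{KAC} for a related warning about barrier
functions.

This ODE is not polynomial, so it does not contradict Thm.~\ref{thm:main}. It
shows that a proof by invariance must use some further regularity at the
boundary, a point left implicit in \cite{RJPP}. In our proof, the multiplier
supplies that regularity. Indeed, the analogue of \eqref{eq:der} for this ODE
would require
\begin{equation*}
  p_2(x)\ge\frac{4x}{(x+1)\sqrt{x-1}}\qquad\forall x>1,
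\end{equation*}
which no continuous function on $\Real$ satisfies.

\section{Conclusion}
We have reproved the distributed SOS stability test of \cite{RJPP} for
classical solutions of 1D polynomial PDEs with full-rank linear BCs. The proof
has two parts:
\begin{itemize}
  \item Reading the certificate: Taylor's formula and Fubini's theorem turn
  the SOS constraints into scalar inequalities along solutions of the PDE.
  \item Integrating the certificate: the multiplier $p_2$ defines an
  integrating factor, which gives the exponential bound on the whole closed
  ball of initial states.
\end{itemize}
The cones $\Sigma_{2d}$ enter only through nonnegativity and continuity. The
same proof therefore applies to any other parameterization of nonnegative
continuous functionals on $L_2$.

\end{document}
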